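\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Nc{\mathcal{N}}
\def\Vc{\mathcal{V}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Small Area Predictors with Dual Shrinkage:\\ Exact Bayes Representations and Admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In small area estimation, sampling variances are commonly smoothed and then treated as known. The resulting predictors, such as the closed-form dual shrinkage predictor of Tamae and Kubokawa (2015), are regarded as approximations to Bayes rules. We study them for normal direct estimates with independent chi-square variance statistics, under precision-weighted squared error with the area means held fixed. When the regression coefficients and the model variance are given, plugging in the posterior mean precisions from any proper prior on the sampling variances yields the exact Bayes rule for another, explicit proper prior. The predictor is therefore admissible. Conversely, we determine all generalized Bayes shrinkage rules that are linear in the direct estimates, with coefficients depending on the variance statistics. We then estimate the coefficients of an unsaturated regression with an intercept, keeping the other model parameters fixed. With generalized least squares the dual shrinkage predictor is inadmissible. With ordinary least squares it is admissible if and only if there are at most two coefficients.
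\end{abstract}

\section{Introduction}

Area-level linear mixed models are a basic tool of small area estimation; see Ghosh and Rao (1994) and Rao and Rao (2026) for reviews. For direct estimates $y_1,\ldots,y_m$ of $m$ area means, the model of Fay and Herriot (1979) is
$$
y_i\mid\xi_i\sim\Nc(\xi_i,\sigma_i^2),\qquad \xi_i\sim\Nc(z_i^T\beta,\tau^2).
$$
The Bayes predictor moves $y_i$ towards $z_i^T\beta$ by the fraction $1/(1+\tau^2/\sigma_i^2)$. The $\sigma_i^2$ are rarely known. One has instead statistics $V_i$ with $V_i/\sigma_i^2\sim\chi^2_{n_i}$, and the $n_i$ may be small.

\medskip
One response is to model the means and the variances jointly, as in Arora and Lahiri (1997), You and Chapman (2006), Maiti, Ren and Sinha (2014) and Sugasawa, Tamae and Kubokawa (2017). The Bayes predictor is then nonlinear in the direct estimates and needs numerical integration. The other response is to plug raw or smoothed variances into the known-variance formula, as in Wang and Fuller (2003) and Hwang, Qiu and Zhao (2009). Tamae and Kubokawa (2015) connected the two. In the Fay--Herriot random dispersion (FHRD) model, $\sigma_i^{-2}\sim Ga(\alpha/2,2/\gamma)$ independently of $\xi_i$. They approximated its Bayes predictor by the dual shrinkage predictor
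\begin{equation}
\xi_i^{AB}=z_i^T\beta+(1-B_i)(y_i-z_i^T\beta),\qquad
B_i=\frac{1}{1+\tau^2(n_i+1+\alpha)/(V_i+\gamma)}.
\label{AB}
\end{equation}
The approximation requires large $n_i$, and its use for small $n_i$ was supported numerically. This leaves open whether predictors of this kind have an exact justification, and which of them do.

\medskip
In this paper we show that (\ref{AB}) is itself a posterior mean. Let the areas be independent, and give $\eta_i=\sigma_i^{-2}$ and $\xi_i$ the proper prior
\begin{equation}
\begin{split}
\pi(\eta_i)&\propto \eta_i^{1-n_i/2}(\eta_i-\tau^{-2})^{(n_i+\alpha-1)/2}e^{-\gamma\eta_i/2},\qquad \eta_i>\tau^{-2},\\
\xi_i\mid\eta_i&\sim\Nc(z_i^T\beta,\ \tau^2-\sigma_i^2).
\end{split}
\label{ABprior}
\end{equation}
Then $E[\xi_i\mid y_i,V_i]=\xi_i^{AB}$ for every $n_i\ge1$. This is one instance of a general theory, which we develop for the loss $\sum_i(\delta_i-\xi_i)^2/\sigma_i^2$, with risk evaluated at fixed means and variances.

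\medskip
First, let $\beta$ and $\tau^2$ be given, and smooth the precisions by any proper Bayesian model for the $V_i$, hierarchical or nonparametric. Treating the smoothed values as known gives a proper Bayes, admissible predictor (Theorem \ref{thm:exact}).

Second, there is a converse. Consider rules $y-C(V)y$, where the matrix $C(V)$ is continuous and has positive diagonal entries and no negative eigenvalue. Such a rule is generalized Bayes if and only if $C(V)=\widehat\Sigma(V)P$. Here $P$ is a constant nonnegative definite matrix, and $\widehat\Sigma(V)^{-1}$ is the posterior mean of $\diag(\eta)$ under a possibly improper prior on $\{\diag(\eta)\succeq P\}$ (Theorem \ref{thm:char}).

Third, the estimator of $\beta\in\R^p$ matters. Suppose that there is an intercept, that $p<m$, and that $\tau^2,\alpha,\gamma$ are given. The generalized least squares (GLS) estimator makes (\ref{AB}) inadmissible. The ordinary least squares (OLS) estimator makes it admissible exactly when $p\le2$ (Corollary \ref{cor:reg}).

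\medskip
For known variances, Cohen (1966) found all admissible linear estimators, and Diaconis and Ylvisaker (1979) showed that linear posterior means characterize conjugate priors. For one common unknown variance, Maruyama and Strawderman (2005, 2020) found closed-form generalized Bayes and admissible estimators of James--Stein type. These results do not cover linear rules whose coefficients depend on estimated variances.

The form of our prior has precedents. Berger (1980) took the prior covariance to be a fixed matrix, up to scale, minus a known sampling covariance. Kiefer and Schwartz (1965) used priors of this kind, with a shifted unknown precision, to prove the admissibility of the $T^2$ and related tests. To our knowledge, the application to plug-in prediction, the converse and the comparison of GLS with OLS are new.

\medskip
Section \ref{sec:model} gives the model and the exact Bayes representation. Section \ref{sec:char} contains the converse, and Section \ref{sec:adm} treats estimated regression coefficients and correlated effects. Section \ref{sec:rem} discusses limitations. The longer proofs are in the Appendix.

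\section{Area-level Model and Exact Bayes Predictors}
\label{sec:model}

\subsection{Plug-in predictors and their priors}

We observe the mutually independent variables
$$
y_i\sim\Nc(\xi_i,1/\eta_i),\qquad \eta_iV_i\sim\chi^2_{n_i},\qquad n_i\ge1,\quad i=1,\ldots,m.
$$
The parameter $(\xi,\eta)$ ranges over $\R^m\times(0,\infty)^m$. Unless stated otherwise, Bayes rules and admissibility refer to the loss
\begin{equation}
\sum_{i=1}^m\eta_i(\delta_i-\xi_i)^2,
\label{loss}
\end{equation}
and admissibility is among all estimators, over the whole parameter space. We write $S\succeq P$ when $S-P$ is symmetric and nonnegative definite.

The density of $(y,V)$ is proportional to $w(V)L\prod_i\eta_i^{(n_i+1)/2}$, where
$$
w(V)=\prod_iV_i^{n_i/2-1},\qquad
L=\exp\Big[-\frac12\sum_i\eta_i\{(y_i-\xi_i)^2+V_i\}\Big].
$$
A generalized prior is a nonzero measure $\pi$ for which
$M(y,V)=\int L\prod_i\eta_i^{(n_i+1)/2}\,\dd\pi$
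is finite everywhere. Every proper prior qualifies. The function $M$ is a Laplace transform in the variables $(y_i,y_i^2+V_i)$, so it is real analytic and may be differentiated under the integral. With $\partial_i=\partial/\partial V_i$, the generalized Bayes rule is
\begin{equation}
\delta_i=\frac{E[\eta_i\xi_i\mid y,V]}{E[\eta_i\mid y,V]}
=y_i-\frac{\partial M/\partial y_i}{2\,\partial_iM}.
\label{tweedie}
\end{equation}
Formulas of this Tweedie type are known; see, for example, Zhao and Sugasawa (2026). If $\pi$ is proper, the Bayes risk is at most $m$, the constant risk of $y$. The Bayes rule is then unique up to Lebesgue null sets, and hence admissible.

\medskip
We describe the smoothing step by a working prior $G$ for the precisions, which are denoted by $\zeta=(\zeta_1,\ldots,\zeta_m)$ in this step. Put $F(\dd\zeta)=\prod_i\zeta_i^{n_i/2}G(\dd\zeta)$. The working posterior given $V$ is proportional to $e^{-\zeta^TV/2}F(\dd\zeta)$, and the smoothed precisions are
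\begin{equation}
A_i(V)=\frac{\int\zeta_ie^{-\zeta^TV/2}F(\dd\zeta)}{\int e^{-\zeta^TV/2}F(\dd\zeta)}.
\label{A}
\end{equation}
The following condition holds for every proper $G$, and for some improper ones.

\medskip\noindent
{\bf Assumption (A)}\ \ $F$ is a nonzero measure on $(0,\infty)^m$ with $\int\prod_i(1+\zeta_i)^{-n_i/2}F(\dd\zeta)<\infty$.

\medskip
For given targets $\mu_i$ and given $\lambda_i=\tau_i^{-2}>0$, the plug-in predictor is
\begin{equation}
\delta_i^{PI}=\frac{A_i(V)y_i+\lambda_i\mu_i}{A_i(V)+\lambda_i}.
\label{PI}
\end{equation}
We associate with it the prior
\begin{equation}
\begin{split}
\pi(\dd\zeta)&\propto\prod_i(\zeta_i+\lambda_i)^{-n_i/2}F(\dd\zeta),\qquad \eta_i=\zeta_i+\lambda_i,\\
\xi_i\mid\eta&\sim\Nc(\mu_i,\ \lambda_i^{-1}-\eta_i^{-1})\quad\text{independently}.
\end{split}
\label{dual}
\end{equation}

\begin{thm}
\label{thm:exact}
Assume {\rm(A)}, and let $\mu_i$ and $\lambda_i>0$ be given. Then the prior $(\ref{dual})$ is proper, and the following hold.

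{\rm(i)} Its Bayes rule under the loss $(\ref{loss})$ is $\delta^{PI}$, which is therefore admissible.

{\rm(ii)} Its posterior mean of $\xi_i$ is the average of $(\zeta_iy_i+\lambda_i\mu_i)/(\zeta_i+\lambda_i)$ over the working posterior. This predictor is admissible under the loss $\sum_i(\delta_i-\xi_i)^2$.
\end{thm}

\noindent{\bf Proof.}\ \
Propriety follows from (A). Given $\eta$, the $y_i$ are independent $\Nc(\mu_i,\lambda_i^{-1})$, so $y$ is independent of $(\eta,V)$. The likelihood of $\zeta$ is thus proportional to $\prod_i(\zeta_i+\lambda_i)^{n_i/2}e^{-\zeta_iV_i/2}$, and the posterior of $\zeta$ equals the working posterior. Normal conjugacy gives
\begin{equation}
\eta_iE[\xi_i\mid\eta,y,V]=\zeta_iy_i+\lambda_i\mu_i.
\label{conj}
\end{equation}
Part (i) follows from (\ref{tweedie}). Dividing (\ref{conj}) by $\eta_i$ gives the posterior mean in (ii). Its Bayes risk is at most $\sum_i\lambda_i^{-1}$, so it is the unique Bayes rule for the unweighted loss. \hfill$\Box$

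\medskip
The predictor in (ii) is the one obtained by cutting the feedback from $y$ to the variances, in the sense of Liu, Bayarri and Berger (2009). We now specialize (i).

\begin{cor}
\label{cor:AB}
Let $A_i=a_i/(V_i+\gamma_i)$ with constants $a_i>0$ and $\gamma_i\ge0$. For given $\mu_i$ and $\lambda_i>0$, the predictor $\delta^{PI}$ is proper Bayes and admissible under $(\ref{loss})$. Moreover, for given $\beta$ and $\tau^2,\alpha,\gamma>0$, the predictor $\xi^{AB}$ is the posterior mean under $(\ref{ABprior})$ and is also admissible under unweighted squared error.
\end{cor}

\noindent{\bf Proof.}\ \
Take $F(\dd\zeta)=\prod_i\zeta_i^{a_i/2-1}e^{-\gamma_i\zeta_i/2}\dd\zeta_i$. Multiplying all the $a_i$ and $\lambda_i$ by one small constant leaves $\delta^{PI}$ unchanged and makes $a_i<n_i$, so that (A) holds.

For $\xi^{AB}$, take $a_i=n_i+1+\alpha$, $\gamma_i=\gamma$, $\lambda_i=\tau^{-2}$ and $\mu_i=z_i^T\beta$. No rescaling is needed, since $\gamma>0$. The prior (\ref{ABprior}) is (\ref{dual}) multiplied by $\prod_i\eta_i$. As the areas are independent, its posterior mean is the ratio (\ref{tweedie}) for (\ref{dual}). Its Bayes risk is at most $m\tau^2$. \hfill$\Box$

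\medskip
The first statement includes the raw estimates $A_i=n_i/V_i$. Theorem \ref{thm:exact} also covers shrinkage of variances on the logarithmic scale, $A_i=a_iV_i^{-s}$ with given $a_i>0$ and $0<s<1$. In that case $F$ is a product of positive stable laws of index $1-s$.

\subsection{Estimation of the model parameters}

{\bf [1] Parameters of the variance model.}\ \
Theorem \ref{thm:exact} allows dependence among the $\zeta_i$. Hence $\alpha$ and $\gamma$, the coefficients of a variance function, or the entire distribution of the variances can be learned from $V$ through a proper hyperprior.

\medskip\noindent
{\bf [2] Estimation of $\beta$ and $\tau^2$.}\ \
Let $Z=(z_1,\ldots,z_m)^T$ have rank $p$, and let $\Lambda$ be a proper prior for $(\beta,\lambda)$. Write $E_*$ for expectation under the probability measure proportional to
\begin{equation}
\lambda^{m/2}\exp\Big[-\frac\lambda2\Big(\|y-Z\beta\|^2+\sum_iV_i\Big)\Big]\Lambda(\dd\beta,\dd\lambda).
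\label{star}
\end{equation}
Define $\hat\lambda=E_*[\lambda]$, $\hat\tau^2=1/\hat\lambda$ and $\hat\beta=E_*[\lambda\beta]/E_*[\lambda]$.

\begin{prp}
\label{prp:est}
If $G$ and $\Lambda$ are proper, then the predictor $(A_iy_i+\hat\lambda z_i^T\hat\beta)/(A_i+\hat\lambda)$, $i=1,\ldots,m$, is proper Bayes and admissible under $(\ref{loss})$.
\end{prp}

\noindent{\bf Proof.}\ \
Give $(\zeta,\beta,\lambda)$ the finite measure $\prod_i\{\zeta_i/(\zeta_i+\lambda)\}^{n_i/2}G(\dd\zeta)\Lambda(\dd\beta,\dd\lambda)$. Generate $(\xi,\eta)$ as in (\ref{dual}), with $\mu=Z\beta$ and $\lambda_i=\lambda$. The posterior of $(\zeta,\beta,\lambda)$ is the product of the working posterior and (\ref{star}). Now use (\ref{conj}) and (\ref{tweedie}). \hfill$\Box$

\medskip
These estimators can be made consistent in the FHRD model when $\alpha>2$ and $\gamma$ are known. Take $\beta\mid\lambda\sim\Nc(0,(m/\lambda)(Z^TZ)^{-1})$. Give $\lambda$ a density proportional to $e^{s_m\lambda/2}$ on $(0,m]$, where $s_m=\sum_i(n_i+1)\gamma/(\alpha-2)$. Then $\hat\beta=m\hat\beta_{OLS}/(m+1)$, and $\hat\lambda$ is the mean of the density proportional to $\lambda^{m/2}e^{-\lambda S/2}$ on $(0,m]$, where
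$$
S=\|y\|^2-\frac{m}{m+1}\|Z\hat\beta_{OLS}\|^2+\sum_iV_i-s_m .
$$
Suppose that $p$ is fixed, the $n_i$ are bounded and $Z^TZ/m$ has a positive definite limit. Since $E[\sigma_i^2]=\gamma/(\alpha-2)$, the law of large numbers gives $S/m\to\tau^2$ in probability. The truncation at $m$ is then negligible, and $(\hat\beta,\hat\tau^2)\to(\beta,\tau^2)$ in probability. Thus (\ref{AB}) with these consistent estimators plugged in is admissible for every $m$.

\section{Characterization of Linear Bayes Predictors}
\label{sec:char}

\subsection{A necessary condition}

With known variances, an admissible estimator is determined by a gradient (Brown, 1971). We need a counterpart of this restriction for unknown variances. Write a predictor as $\delta=y-g(y,V)$. Where $g$ is smooth, meaning infinitely differentiable, define for $i\ne j$
$$
X_i=\frac{\partial}{\partial y_i}-2g_i\partial_i,\qquad N_{ij}=X_jg_i,\qquad \rho_{ij}=\frac{N_{ji}}{N_{ij}}.
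$$
Formula (\ref{tweedie}) says that $X_iM=0$ for all $i$. As in the classical theorem of Frobenius, the commutators of the $X_i$ then give compatibility conditions. When these conditions fail, the same commutators produce a better predictor.

\begin{prp}
\label{prp:nec}
Let $\delta=y-g$ be admissible or generalized Bayes under $(\ref{loss})$, and smooth on an open set $U$. For $i\ne j$ we have $N_{ij}N_{ji}\ge0$ on $U$. At the points of $U$ where $N_{ij}\ne0$, we also have
\begin{equation}
X_j\rho_{ij}=2\partial_ig_j-2\rho_{ij}\partial_jg_j.
\label{ric}
\end{equation}
\end{prp}

\subsection{The converse of the Bayes representation}

We call $\delta=y-C(V)y$ a \emph{linear shrinkage predictor} if the $m\times m$ matrix $C(V)$ is continuous in $V$ and has, for each $V$, positive diagonal entries and no negative eigenvalue. No symmetry is assumed, and each entry may depend on all of $V_1,\ldots,V_m$.

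\begin{thm}
\label{thm:char}
A linear shrinkage predictor is generalized Bayes under $(\ref{loss})$ if and only if
\begin{equation}
C(V)=\diag\{\hat\eta_1(V),\ldots,\hat\eta_m(V)\}^{-1}P,\qquad
\hat\eta_i(V)=\frac{\int\eta_ie^{-\eta^TV/2}F_0(\dd\eta)}{\int e^{-\eta^TV/2}F_0(\dd\eta)}.
\label{char}
\end{equation}
Here $P\succeq0$ is a constant matrix with positive diagonal entries, and $F_0$ is a nonzero measure on $\{\eta:\diag(\eta)\succeq P\}$ whose Laplace transform is finite on $(0,\infty)^m$.
\end{thm}

Thus the variance statistics can enter a linear Bayes predictor only through Bayes estimates of the precisions. If $C(V)$ is diagonal, then $P=\diag(\lambda_i)$, and the shift $\zeta_i=\eta_i-\lambda_i$ turns (\ref{char}) into (\ref{PI}) with $\mu=0$. The plug-in predictors are therefore \emph{all} the diagonal generalized Bayes linear shrinkage predictors, once $F$ may be any nonzero measure on $[0,\infty)^m$ with a finite Laplace transform.

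Under a nondegeneracy condition, admissibility alone forces a constant matrix factor.

\begin{prp}
\label{prp:rows}
Let $m\ge2$, and suppose that $\delta=y-C(V)y$ for all $y$ and all $V$ in a connected open set $\Vc$. Suppose that on $\Vc$ the matrix $C(V)$ is smooth, has no zero off-diagonal entry, and has no two proportional rows. If $\delta$ is admissible under $(\ref{loss})$, then on $\Vc$ the matrix $C(V)$ is a diagonal matrix times a constant matrix.
\end{prp}

For example, let $m\ge3$ and $\delta_i=y_i-B_i(V)\{y_i-\sum_k\omega_k(V)y_k\}$, with smooth positive $B_i$ and $\omega_k$ and with $\sum_k\omega_k=1$. This predictor is inadmissible unless the weights $\omega_k$ are constant, however the variances are smoothed.

\section{Admissibility with Estimated Regression Coefficients}
\label{sec:adm}

Let $A=\diag\{A_i(V)\}$, and let $Q\succeq0$ be a constant prior precision matrix for $\xi$. We compare the predictors
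$$
\delta^Q=y-(A+Q)^{-1}Qy,\qquad
\delta^{Q,\lambda}=y-(A+\lambda I)^{-1}Qy,
$$
where $\lambda>0$ and $\lambda I\succeq Q$. The first is the usual best linear predictor with plug-in variances, and it includes models with spatially correlated effects. The second replaces the matrix to be inverted by a diagonal one. For
$$
Q=\tau^{-2}\{I-Z(Z^TZ)^{-1}Z^T\},\qquad \lambda=\tau^{-2},\qquad A_i=\frac{n_i+1+\alpha}{V_i+\gamma},
$$
$\delta^Q$ is (\ref{AB}) with the GLS estimator of Tamae and Kubokawa (2015), whose weights are $1-B_i$. The predictor $\delta^{Q,\lambda}$ is (\ref{AB}) with the OLS estimator.

\begin{thm}
\label{thm:gls}
Let $A_i=a_i/(V_i+\gamma_i)$ with constants $a_i>0$ and $\gamma_i\ge0$, and use the loss $(\ref{loss})$.

{\rm(i)} If $Q\succeq0$ is not diagonal, then a predictor that agrees with $\delta^Q$ on a nonempty open set is neither admissible nor generalized Bayes. In particular, if $Q$ has positive diagonal entries, then $\delta^Q$ is admissible if and only if $Q$ is diagonal.

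{\rm(ii)} If $Z$ has a column of ones and rank $p<m$, then a predictor that agrees with $Z(Z^TAZ)^{-1}Z^TAy$ on a nonempty open set is neither admissible nor generalized Bayes.
\end{thm}

\begin{thm}
\label{thm:ols}
Let the $A_i$ be given by $(\ref{A})$ under Assumption {\rm(A)}, and let $\lambda>0$ and $\lambda I\succeq Q\succeq0$. Then $\delta^{Q,\lambda}$ is admissible under $(\ref{loss})$ if and only if $\dim\ker Q\le2$.
\end{thm}

\begin{cor}
\label{cor:reg}
Let $Z$ have a column of ones and rank $p<m$, let $\tau^2,\alpha,\gamma>0$ be given, and use the loss $(\ref{loss})$. The predictor $(\ref{AB})$ is inadmissible with the GLS estimator of $\beta$. With the OLS estimator it is admissible if and only if $p\le2$.
\end{cor}

Theorem \ref{thm:gls} is local. Hence, for given $\alpha$ and $\gamma$, the GLS version remains inadmissible when $\tau^2$ is replaced by a nonnegative estimator that is constant on some open set. This covers moment estimators truncated at zero, with the predictor at $\hat\tau^2=0$ defined by its limit, which is the one in part (ii).

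\section{Concluding Remarks}
\label{sec:rem}

For a given target and model variance, Bayesian smoothing followed by plugging in is an exact Bayes procedure, whatever the degrees of freedom. Theorem \ref{thm:char} shows how far this extends among linear shrinkage predictors. Estimated variances may determine how much an area is shrunk, but not the relative weights of the direct estimates in its residual.

The scope of the results should be kept in mind. The prior (\ref{dual}) is a device for proving admissibility at fixed area means, and we do not claim that $\xi^{AB}$ minimizes the mean squared error within the FHRD model. The converse and the inadmissibility results are proved only for the loss (\ref{loss}), and we do not quantify the possible improvement. We do not settle the case in which $\tau^2$, $\alpha$ and $\gamma$ are all estimated by moments. We also leave open whether a linear shrinkage predictor can be admissible without being generalized Bayes.

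\appendix
\section{Appendix}

Integrals without a stated measure are with respect to $\dd y\,\dd V$. All the inadmissibility results use the following lemma.

\begin{lem}
\label{lem:imp}
Let $g$ be smooth on an open set $U$. Let $h_i$ and $f_i\ge0$ be bounded continuous functions, with some $f_i\not\equiv0$. Suppose that they vanish outside a subset of $U$ on which $g$ is bounded and $V$ stays in a compact subset of $(0,\infty)^m$. Suppose also that $h_i^2\le\kappa f_i$ for a constant $\kappa$, and that
\begin{equation}
\sum_i\int h_iX_iL=\sum_i\eta_i\int f_iL\qquad\text{for all }(\xi,\eta).
\label{flow}
\end{equation}
Then $\delta=y-g$ is inadmissible.
\end{lem}

\noindent{\bf Proof.}\ \
We have $X_iL=-\eta_i(\delta_i-\xi_i)L$. Wherever $\delta$ has finite risk, the risk of $\delta+\varepsilon h/w$ minus that of $\delta$ is therefore a positive multiple of
$$
\sum_i\eta_i\int\big(-2\varepsilon f_i+\varepsilon^2h_i^2/w\big)L .
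$$
Since $w$ is bounded below on the supports, one sufficiently small $\varepsilon>0$ makes this negative for all $(\xi,\eta)$. If the risk of $\delta$ is nowhere finite, then $y$ dominates $\delta$. \hfill$\Box$

\bigskip\noindent
{\bf [1] Proof of Proposition \ref{prp:nec}.}\ \
Put $T=[X_i,X_j]=X_iX_j-X_jX_i$ and $T'=[X_j,T]$. Then
\begin{equation}
T=2(N_{ij}\partial_i-N_{ji}\partial_j).
\label{br}
\end{equation}
Since $[X_j,\partial_k]=2(\partial_kg_j)\partial_j$, we have, where $N_{ij}\ne0$,
$$
T'=\frac{X_jN_{ij}}{N_{ij}}\,T+2N_{ij}\big(2\partial_ig_j-2\rho_{ij}\partial_jg_j-X_j\rho_{ij}\big)\partial_j .
$$
If $N_{ij}N_{ji}<0$ at a point, the two coefficients of $T$ have the same sign there. If (\ref{ric}) fails at a point, $T$ and $T'$ span $\partial_i$ and $\partial_j$ there. In either case, near that point there are smooth functions $a,a'$ and $c_i,c_j>0$ with
$$
aT+a'T'=-2(c_i\partial_i+c_j\partial_j).
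$$
For a generalized Bayes rule, the left side annihilates $M$, whereas $\partial_iM$ and $\partial_jM$ are negative. So $\delta$ is not generalized Bayes.

Next take a nonzero smooth $\chi$, with $0\le\chi\le1$ and compact support in this neighborhood. Put $f_i=c_i\chi^4$ and $f_j=c_j\chi^4$, and set the other $f_k$ and $h_k$ to zero. Then
$$
\eta_i\int f_iL+\eta_j\int f_jL=\int\chi^4(aT+a'T')L .
$$
The operators $T$ and $T'$ are signed sums of products of at most three factors $X_i$, $X_j$. Integrate by parts all factors except the one acting first on $L$. This gives (\ref{flow}), where $h_i$ and $h_j$ involve at most two derivatives of $\chi^4$. They are thus bounded by a multiple of $\chi^2$, and Lemma \ref{lem:imp} shows that $\delta$ is inadmissible. \hfill$\Box$

\bigskip\noindent
{\bf [2] Proof of Proposition \ref{prp:rows}.}\ \
When $g=C(V)y$, each $g_i$ and $\partial_kg_i$ is a linear form in $y$, and
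\begin{equation}
N_{ij}=C_{ij}-2g_j\partial_jg_i .
\label{Nlin}
\end{equation}

\begin{lem}
\label{lem:pair}
Let $\delta$ be admissible or generalized Bayes, with $g=C(V)y$ for all $y$ and all $V$ in an open set $\Vc$. Suppose that $C$ is smooth and $C_{ij}C_{ji}\ne0$ on $\Vc$, where $i\ne j$. Then $N_{ij}/C_{ij}=N_{ji}/C_{ji}$ there, so that $\rho_{ij}$ does not depend on $y$.
\end{lem}

\noindent{\bf Proof.}\ \
Write $\rho=\rho_{ij}$, $N_{ij}/C_{ij}=1-q_1(y)$ and $N_{ji}/C_{ji}=1-q_2(y)$, where $q_1$ and $q_2$ are quadratic forms. Suppose that $q_1\ne q_2$ for some $V$, and hence on an open set $\Vc'$.

Proposition \ref{prp:nec} gives $C_{ij}C_{ji}>0$ and $(1-q_1)(1-q_2)\ge0$. If $q_1(y)>0$, the two factors must change sign at the same point of the ray through $y$. Then $q_1=q_2$ on an open cone, which is excluded. So $q_1\le0$, and likewise $q_2\le0$. A product of two linearly independent linear forms takes both signs. By (\ref{Nlin}), there are therefore scalars $a(V)$ and $a'(V)$, not both zero, with
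$$
\partial_ig_j=ag_i,\qquad\partial_jg_i=a'g_j,\qquad
\rho=\frac{C_{ji}-2ag_i^2}{C_{ij}-2a'g_j^2}\qquad\text{on }\Vc'.
$$

Suppose first that $g_i$ and $g_j$ are linearly independent at some $V\in\Vc'$. On the hyperplane $g_j=0$ we have $X_j=\partial/\partial y_j$ and $X_j\rho=-4ag_i$. There (\ref{ric}) becomes
$$
3aC_{ij}g_i=(C_{ji}-2ag_i^2)\,\partial_jg_j .
$$
If $a\ne0$, the left side has degree one on this hyperplane, while the right side is zero or has degree three. Hence $a=0$. Exchanging $i$ and $j$ gives $a'=0$, a contradiction.

Otherwise $g_i=b_i\ell$ and $g_j=b_j\ell$ throughout $\Vc'$. Here $b_i(V)$ and $b_j(V)$ are nonzero, and $\ell=\sum_k\ell_k(V)y_k$ is normalized by $\ell_j=1$. The relations above give $\partial_i\ell=\partial_j\ell=0$. With $s=\ell^2$,
$$
\rho=\frac{b_j\ell_i-2sb_i\partial_ib_j}{b_i-2sb_j\partial_jb_i}.
$$
Dividing (\ref{ric}) by $2\ell$ gives $\partial\rho/\partial s=b_j\partial_j\rho+\partial_ib_j-\rho\,\partial_jb_j$. Let $s\to0$, and put $\Delta=\partial_ib_j-\ell_i(b_j/b_i)^2\partial_jb_i$. The left side tends to $-2\Delta$ and the right side to $\Delta$. Thus $\partial\rho/\partial s=0$ at $s=0$. Being linear fractional in $s$, $\rho$ is constant in $s$, again a contradiction. \hfill$\Box$

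\medskip
Under the assumptions of Proposition \ref{prp:rows}, the lemma gives $C_{ij}g_i\partial_ig_j=C_{ji}g_j\partial_jg_i$ for all $i\ne j$. As $g_i$ and $g_j$ are linearly independent, $\partial_ig_j$ is a multiple of $g_j$. Equation (\ref{ric}) now reads $\rho_{ij}\partial_jg_j=\partial_ig_j+g_j\partial_j\rho_{ij}$, so $\partial_jg_j$ is also a multiple of $g_j$. Hence each row of $C(V)$ has a constant direction on $\Vc$. \hfill$\Box$

\bigskip\noindent
{\bf [3] Proof of Theorem \ref{thm:char}.}\ \
\emph{Sufficiency.} Let the columns of $K$ be an orthonormal basis of $\ker P$. For $H=\diag(\eta)\succeq P$, put
$$
P_\eta=P+HK(K^THK)^{-1}K^TH .
$$
The matrix $H^{-1/2}P_\eta H^{-1/2}$ is $H^{-1/2}PH^{-1/2}$ plus the projection onto its kernel. So $P_\eta$ is positive definite and $H\succeq P_\eta$. Give $b$ Lebesgue measure, and let $\xi\mid b,\eta\sim\Nc(Kb,P_\eta^{-1}-H^{-1})$; terms involving $K$ and $b$ are omitted if $P$ is nonsingular.

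Then $y\mid b,\eta\sim\Nc(Kb,P_\eta^{-1})$. Integrating this density over $b$ gives $c(\eta)e^{-y^TPy/2}$ for some $c(\eta)>0$. If $\eta$ has the measure $c(\eta)^{-1}\prod_i\eta_i^{-n_i/2}F_0(\dd\eta)$, then
$$
M\propto e^{-y^TPy/2}\int e^{-\eta^TV/2}F_0(\dd\eta),
$$
and (\ref{tweedie}) gives (\ref{char}).

\medskip
\emph{Necessity.} Suppose that the rule is generalized Bayes, so that $C(V)$ is analytic. Put $p_i=E[\eta_i\mid y,V]>0$. Then
\begin{equation}
\partial_i\log M=-p_i/2,\qquad \partial\log M/\partial y_i=-p_ig_i .
\label{grad}
\end{equation}
Let $D_i(V)=p_i(0,V)$, $D=\diag(D_i)$ and $S(V)=DC$. The matrix $-S$ is the Hessian of $\log M$ in $y$ at $y=0$, so $S$ is symmetric. Direct differentiation shows that $D-S$ is the posterior covariance matrix of $(\eta_i\xi_i)$ at $y=0$. Also, $C$ is similar to $D^{-1/2}SD^{-1/2}$. Therefore
\begin{equation}
D\succeq S\succeq0,\qquad S_{ii}>0 .
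\label{order}
\end{equation}

\medskip
\emph{Step 1: reduction to one block.} By (\ref{br}), $N_{ij}p_i=N_{ji}p_j$. Call $i\ne j$ linked if $N_{ij}\not\equiv0$, which is thus a symmetric relation. If $i$ and $j$ are not linked, (\ref{Nlin}) gives $C_{ij}=0$ and $\partial_jg_i=0$. Hence $C$ is block diagonal over the connected components, and each block depends only on its own $V_i$.

If $i$ and $j$ are linked, then $p_i/p_j$ does not depend on $y$. By analyticity, it suffices to show this for an open set of $V$. If $C_{ij}\not\equiv0$, it follows from Lemma \ref{lem:pair}. If $C_{ij}\equiv0$, then $C_{ji}\equiv0$, and $p_i/p_j=N_{ji}/N_{ij}$ is a ratio of quadratic forms in $y$. It is continuous at $y=0$, so it is constant in $y$.

Fixing the data outside a component turns $M$ into a function of the same form for that component. Representations (\ref{char}) for the components combine through a block diagonal $P$ and a product measure $F_0$. We may therefore assume that there is only one component. Then $p_i=r(y,V)D_i(V)$ for a scalar function $r>0$.

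\medskip
\emph{Step 2: the constant matrix.} Now (\ref{grad}) reads $\nabla_y\log M=-rSy$ and $\partial_i\log M=-rD_i/2$. Symmetry of the second derivatives in $y$ shows that $\nabla_yr$ is a multiple of $Sy$ wherever $Sy\ne0$. The mixed derivatives give
$$
(\partial_ir)Sy+r(\partial_iS)y=D_i\nabla_yr/2 .
$$
Hence $(\partial_iS)y=\kappa(y)Sy$ on that set, for a scalar $\kappa(y)$. Differentiating $y^T(\partial_iS)y=\kappa(y)y^TSy$ in $y$ shows that $\nabla\kappa=0$. Thus each $\partial_iS$ is a multiple of $S$, and $S(V)=f(V)P_0$ with $f>0$ and a constant matrix $P_0$. With $\nu_i=D_i/(2f)>0$, (\ref{order}) gives
\begin{equation}
C=\diag(2\nu_i)^{-1}P_0,\qquad \diag(2\nu_i)\succeq P_0\succeq0 .
\label{nu}
\end{equation}

Restrict $M$ to a ray $y=\sqrt{2s}\,y_0$, $s>0$, where $y_0^TP_0y_0=1$. Then $\partial M/\partial s=-rfM<0$ and $\partial_iM=\nu_i\,\partial M/\partial s$. The fields $\partial_i-\nu_i\,\partial/\partial s$ annihilate $M$, and so do their commutators. This gives $\partial_j\nu_i=\partial_i\nu_j$, so $\nu_i=\partial_ix$ for a function $x(V)$ on $(0,\infty)^m$.

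The level set $s+x(V)=u$ is a graph over $\{V:x(V)<u\}$. Since $x$ increases in each coordinate, any two points of the latter set can be joined within it through their coordinatewise minimum. The level sets are thus connected, and $M$ is constant on them. So $M=h(s+x(V))$, where $h>0$ and $k=-h'>0$.

\medskip
\emph{Step 3: replacing $h$ by an exponential.} We use the multivariate Bernstein theorem (Bochner, 1955, Chapter 4). A smooth function $\phi$ on $(0,\infty)^m$ is the Laplace transform of a positive measure on $[0,\infty)^m$ if and only if it is completely monotone, that is, $(-1)^{|a|}\partial^a\phi\ge0$ for all multi-indices $a$. A smooth pointwise limit of such functions is completely monotone, because the corresponding finite-difference inequalities pass to the limit.

For each $s>0$, the function $-\partial_iM=\nu_i(V)k(s+x(V))$ is a Laplace transform in $V$. Restricting its defining integral to a compact parameter set shows that $k(u)\ge ce^{-c'u}$ for large $u$, with constants $c,c'>0$. Define
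$$
W_t(a)=\int_a^\infty e^{tu}k(u)\,\dd u,\qquad \lambda=\sup\{t:W_t<\infty\}.
$$
Since $h>0$, $W_0$ is finite, and so $0\le\lambda<\infty$. Whenever $W_t$ is finite and $s_0\ge0$, the function
\begin{equation}
\int_{s_0}^\infty e^{ts}\nu_i(V)k(s+x(V))\,\dd s=\nu_i(V)e^{-tx(V)}W_t(s_0+x(V))
\label{avg}
\end{equation}
is completely monotone. We claim that $\nu_ie^{-\lambda x}$ is completely monotone.

If $W_\lambda=\infty$, take $s_0=0$, divide (\ref{avg}) by $W_t(a_0)$ for a fixed $a_0$, and let $t\uparrow\lambda$. Then $W_t(a_0)\to\infty$, while $W_t(x(V))-W_t(a_0)$ stays bounded. The claim follows.

If $W_\lambda<\infty$, then for each integer $l\ge2$ there are arbitrarily large $s_l$ with
$$
W_\lambda(s_l+l)\ge(1-1/l)W_\lambda(s_l-l).
$$
Otherwise $W_\lambda$ would decay exponentially, and $W_t$ would be finite for some $t>\lambda$. By monotonicity, $W_\lambda(s_l+x(V))/W_\lambda(s_l)\to1$. The claim follows from (\ref{avg}) with $t=\lambda$ and $s_0=s_l$.

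If $\lambda>0$, the claim says that each $-\partial_ie^{-\lambda x}$ is completely monotone, and hence so is $e^{-\lambda x}$. If $\lambda=0$, each $\nu_i$ is completely monotone. Induction on the order of differentiation in $-\partial_ie^{-x}=\nu_ie^{-x}$ then shows that $e^{-x}$ is completely monotone, and we replace $\lambda$ by $1$. In both cases
$$
e^{-\lambda x(V)}=\int e^{-\eta^TV/2}F_0(\dd\eta)
$$
for some $\lambda>0$ and a measure $F_0$ on $[0,\infty)^m$. Thus $\hat\eta_i=2\lambda\nu_i$. With $P=\lambda P_0$, (\ref{nu}) gives (\ref{char}) and $\diag(\hat\eta_i)\succeq P$.

\medskip
\emph{Step 4: the support.} Let $v\in\R^m$ have nonzero entries, and take $V=t(v_1^2,\ldots,v_m^2)$. As $t\to\infty$, the tilted mean $\sum_i\hat\eta_iv_i^2$ tends to the $F_0$-essential infimum of $\sum_i\eta_iv_i^2$. This infimum is therefore at least $v^TPv$. Using a countable dense set of such $v$, we get $\diag(\eta)\succeq P$ for $F_0$-almost every $\eta$. \hfill$\Box$

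\bigskip\noindent
{\bf [4] Proof of Theorem \ref{thm:gls}.}\ \
The diagonal case is Corollary \ref{cor:AB}. In the other cases, $\delta=\Gamma Ay$ on a product of open sets $U_0\times\Vc$. Here $\Gamma=(A+Q)^{-1}$ in (i), and $\Gamma=Z(Z^TAZ)^{-1}Z^T$ in (ii).

The symmetric matrix $\Gamma$ is not diagonal. In (i) this is clear. In (ii), its range is a proper subspace containing the vector of ones. Shrinking $\Vc$, we may assume that $\Gamma_{ij}\ne0$ on $\Vc$ for some $i\ne j$. Then $g_i$ and $g_j$ are nonzero linear forms, where $g=y-\Gamma Ay$. As $y$ ranges over $\R^m$, the vector $Ag$ ranges over a subspace $\mathcal S$ that does not depend on $V$. This is the range of $Q$ in (i), since $Ag=Q\Gamma Ay$, and it is $\ker Z^T$ in (ii).

Write $A_k'=\partial_kA_k=-A_k^2/a_k$. In both cases,
$$
\partial\delta_l/\partial y_k=\Gamma_{lk}A_k,\qquad \partial_k\delta_l=\Gamma_{lk}A_k'g_k .
$$
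Hence $X_k\delta_l=\Gamma_{lk}q_k$, where
$$
q_k=A_k-2A_k'g_k^2=A_k(1+2A_kg_k^2/a_k).
$$
It follows that
$$
N_{ij}=-\Gamma_{ij}q_j,\quad \rho_{ij}=q_i/q_j,\quad
X_jq_i=4\Gamma_{ij}A_i'g_iq_j,\quad \partial_ig_j=-\Gamma_{ij}A_i'g_i .
$$
If the predictor were admissible or generalized Bayes, then (\ref{ric}) multiplied by $q_j^2$ would give
$$
6\Gamma_{ij}A_i'g_iq_j^2=q_i\,(X_jq_j-2q_j\partial_jg_j).
$$
For each $V\in\Vc$ this is an identity between polynomials in $y$. The quadratic $q_i$ has no real zeros, so it is irreducible over $\R$ and must divide $q_j$. Therefore $A_ig_i^2/a_i=A_jg_j^2/a_j$ for all $y$. Equivalently,
$$
\frac{v_i^2}{a_iA_i}=\frac{v_j^2}{a_jA_j}\qquad\text{for all }v\in\mathcal S .
$$
Fix $v\in\mathcal S$ with $v_i\ne0$. Then $(V_i+\gamma_i)/(V_j+\gamma_j)$ is constant on the open set $\Vc$, which is impossible. \hfill$\Box$

\bigskip\noindent
{\bf [5] Proof of Theorem \ref{thm:ols}.}\ \
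Let $d=\dim\ker Q$, and let the columns of $K$ be an orthonormal basis of $\ker Q$. Put $t=K^Ty$, $\tilde y=y-Kt$ and $\hat\eta_i=A_i+\lambda$. Then $g_i=(Q\tilde y)_i/\hat\eta_i$, and $\delta=\delta^{Q,\lambda}$ has finite risk.

\medskip
\emph{The case $d\le2$.} We use the method of Blyth (1951), with logarithmic cutoffs as in Brown and Hwang (1982). Generate $\eta$ as in (\ref{dual}) with all $\lambda_i=\lambda$. The matrix $P_1=Q+\lambda KK^T$ is positive definite, and $\diag(\eta)\succeq P_1$. Let
$$
\xi\mid b,\eta\sim\Nc\big(Kb,\ P_1^{-1}-\diag(\eta)^{-1}\big).
$$
As in Theorem \ref{thm:exact}, $y$ is independent of $(\eta,V)$, and the posterior mean of $\eta_i$ is $\hat\eta_i$. If $d=0$, this is a proper prior whose Bayes rule is $\delta$.

If $d=1$ or $2$, give $b$ the finite measure $\varphi_R(b)^2\dd b$, independently of $\eta$, where $R>1$ and
$$
\varphi_R(b)=\min\{1,\ (1-\log\|b\|/\log R)_+\}.
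$$
Then $\tilde y$ has a fixed normal law, and $t$ has the density $f_R=\varphi_R^2*\Nc(0,I/\lambda)$. By (\ref{tweedie}), the Bayes rule is $\delta_i+\{K\nabla\log f_R(t)\}_i/\hat\eta_i$. Since $\hat\eta_i\ge\lambda$, the integrated risk of $\delta$ exceeds the finite minimum by at most
$$
\frac1\lambda\int\frac{\|\nabla f_R\|^2}{f_R}\,\dd t\le\frac4\lambda\int\|\nabla\varphi_R\|^2\dd b\longrightarrow0\qquad(R\to\infty),
$$
where we used the Cauchy--Schwarz inequality.

If $\delta'$ dominated $\delta$, strict convexity would give $(\delta+\delta')/2$ strictly smaller risk than $\delta$ at every parameter. Its integrated gain over $\|b\|\le1$ would be positive and independent of $R$, a contradiction.

\medskip
\emph{The case $d\ge3$.} We adapt the construction of Stein (1956). Put $\theta(t)=t/(1+\|t\|^2)$ and $\Psi={\rm div}\,\theta$. Then $\Psi\ge(1+\|t\|^2)^{-1}$, and $\|\theta\|^2+\|\nabla\theta\|^2$ is bounded by a multiple of $\Psi$.

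By (\ref{A}), $\partial_jA_i=\partial_iA_j$. So (\ref{br}) and (\ref{Nlin}) give
$$
[X_i,X_j]=2s_{ij}\big(\hat\eta_i^{-1}\partial_i-\hat\eta_j^{-1}\partial_j\big),\qquad
s_{ij}=Q_{ij}+2g_ig_j\partial_jA_i .
$$
Choose a nonzero smooth function $\chi(\tilde y,V)$ with $0\le\chi\le1$. Take its support compact, and so close to $\tilde y=0$ that $s_{ij}\ne0$ on it whenever $Q_{ij}\ne0$. Put $f_i=\chi^4\Psi(t)$ for every $i$, and
$$
a=-2\Big(\sum_k\partial_k(\chi^4)\Big)K\theta(t).
$$
Since $\eta_iL=-2\partial_iL$, integration by parts in $V$ and then in $t$ gives
$$
\sum_i\eta_i\int f_iL=\int\sum_ia_i\frac{\partial L}{\partial y_i}.
$$
There are no boundary terms, because $L$ has Gaussian decay in $t$. Since $Qa=0$,
\begin{align*}
\sum_ia_i\frac{\partial}{\partial y_i}
&=\sum_ia_iX_i+2\sum_{i,j}a_iQ_{ij}\tilde y_j\big(\hat\eta_i^{-1}\partial_i-\hat\eta_j^{-1}\partial_j\big)\\
&=\sum_ia_iX_i+\sum_{i\ne j,\ Q_{ij}\ne0}\frac{a_iQ_{ij}\tilde y_j}{s_{ij}}\,[X_i,X_j].
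\end{align*}
One more integration by parts in each commutator term gives (\ref{flow}). Each resulting $h_i$ is a sum of products of three factors: a derivative of $\chi^4$ of order at most two, an entry of $\theta$ or $\nabla\theta$, and a bounded function of $(\tilde y,V)$. Thus $h_i^2\le\kappa\chi^4\Psi=\kappa f_i$ for a constant $\kappa$, and $\delta$ is inadmissible by Lemma \ref{lem:imp}. \hfill$\Box$

\end{document}
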